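# The Largest Possible Value of Incomplete State Information in the Control of Markov Processes

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Åström [1] compared two ways of controlling a finite Markov process. A control law uses noisy measurements and has minimal cost $V$. A control schedule uses no measurements and has minimal cost $V''$. He called $V''-V$ the value of incomplete state information, and suggested that it should connect control with information theory.

We ask how large this value can be. The observation matrix $Q$, and with it the number $n$ of states, is given, as is the number $N$ of steps. The rest of the system, including transition probabilities that may depend on time, is chosen to make the measurements as valuable as possible. The cost is a probability of failure. The value is thus close to one when feedback nearly always succeeds and every schedule nearly always fails.

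Coding theory suggests that $V$ and $1-V''$ could both be exponentially small in $N$. The plant would send a long message through the sensor and require the controller to repeat it. A plant with $n$ states cannot store a long message, however, and this turns out to matter even though the controller has unlimited memory. We prove that if $\lambda=\sum_j\min_i q_{ij}$ is positive and $0<V''<1$, then

$$\log\frac1V\cdot\log\frac1{1-V''}\;\le\;(n-1)N\log\frac1\lambda+\frac{\pi^2}{6}.$$

It is the *product* of the two exponents that is at most linear in $N$.

We also find how fast the largest value approaches one for every $Q$ whose rows are not all equal. There are exactly three cases. The distance from one is

- of order $(\log N)/N$, if $n=2$;
- $\exp(-\Theta(\sqrt N))$, if $n\ge3$ and every $n-1$ states have a possible output in common;
- $\exp(-\Theta(N))$, otherwise.

Section II states the problem, Section III solves it, and Section IV interprets the results. Section V gives a second product inequality, which is better for weak sensors. Section VI constructs the plants that attain the three rates. It also shows that the second inequality is sharp, up to an absolute constant, for noisy readings of one binary coordinate when $n\ge3$. For sensors that only lose measurements, it gives upper and lower constants in the square-root law whose ratio tends to one as the loss probability tends to zero.

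## II. STATEMENT OF THE PROBLEM

Let $Q=(q_{ij})$ be a stochastic matrix with $n\ge2$ rows $q_i$ and $m$ columns. A *plant of length $N$* has states $1,\dots,n$ and consists of

- a distribution for $x_1$;
- transition matrices $P(u,t)$ from $x_t$ to $x_{t+1}$, $t=1,\dots,N$, continuous in a control $u$ from a compact set;
- a terminal cost $g(x_{N+1})\in[0,1]$.

We regard $g(x_{N+1})$ as the conditional probability that the process ends in *failure*. Otherwise it ends in *success*.

Given the past and $x_t=i$, the output $y_t$ has distribution $q_i$. A *control law* chooses $u(t)$ as a function of $y_1,\dots,y_t$. A *schedule* fixes all controls in advance. Let $V$ and $V''$ be the smallest failure probabilities of a control law and of a schedule, so that $V\le V''$. Put

$$\gamma_N(Q)=1-\sup\,(V''-V)=\inf\,\{V+(1-V'')\},\tag{2.1}$$

where the extrema are over all plants of length $N$. Put also

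$$\alpha=\log\frac1V,\qquad \beta=\log\frac1{1-V''}.\tag{2.2}$$

All logarithms are natural. We consider two problems.

**P.1** Find the restrictions that $Q$ and $N$ impose on the pair $(\alpha,\beta)$.

**P.2** Find the rate at which $\gamma_N(Q)$ tends to zero.

If all rows of $Q$ are equal, then $V=V''$ and $\gamma_N=1$. In general, a control law assigns a schedule to each output sequence. The probability of seeing that sequence and succeeding is at most the success probability of that schedule. Summing over the sequences gives

$$1-V\le m^N(1-V'').\tag{2.3}$$

Thus $V=V''$ when $V''$ is $0$ or $1$. We assume from now on that $0<V''<1$, that is, $0<\beta<\infty$.

The noise in the sensor will first be measured by

$$\lambda=\sum_j\min_i q_{ij},\qquad \Lambda=\log(1/\lambda).\tag{2.4}$$

We have $\lambda>0$ exactly when some output is possible in every state.

*Remark.* Additive costs, as in [1], change little. Let $0\le g(u,x,t)\le c_t$ with $\sum_t c_t=1$, and choose $t$ with $c_t\ge1/N$. Form a new plant that fails with probability $g(u(t),x_t,t)/c_t$ at that step and stores the outcome in its state. This multiplies each of $V$ and $1-V''$ by at most $N$. The infimum (2.1) over additive costs therefore lies between $\gamma_N/N$ and $\gamma_N$.

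## III. SOLUTION OF THE PROBLEM

### A. The Level of a State

We rank the states by how hard it is to succeed from them without measurements. For $1\le t\le N$, let $e^{-d_t(i)}$ be the largest success probability of a schedule started from $x_t=i$. We call $d_t(i)\in[0,\infty]$ the *level* of $i$ at time $t$.

Two conventions make the end points uniform. At time $0$ there is a single state, of level $\beta$. At time $N+1$ we replace the state by the outcome, with success at level $0$ and failure at level $\infty$.

Let $0\le s<t\le N+1$, and fix the controls between these times. If $d_t(j)<\infty$, then

$$\Pr\{x_t=j\mid x_s=i\}\le e^{\,d_t(j)-d_s(i)},\tag{3.1}$$

because the fixed controls can be followed by the best schedule for $j$.

Given a threshold $0<\theta\le\beta$, call a state *easy* if its level is less than $\theta$, and *hard* otherwise. The process starts in a hard state, and it fails exactly when it ends in one. Define

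$$F_t(\theta)=\sum_{j:\ d_t(j)<\theta}e^{\,d_t(j)-\theta}.\tag{3.2}$$

By (3.1), fixed controls lead from any earlier hard state to an easy state at time $t$ with probability at most $F_t(\theta)$. Note that $F_{N+1}(\theta)=e^{-\theta}$.

There are only $n$ levels at each time, so $F_t$ is small for most thresholds.

**LEMMA 1.** *For $1\le t\le N$ there is a state $h_t$ with $d_t(h_t)\ge\beta-\log n$, and*

$$\int_0^\beta F_t\,d\theta\le n-1,\qquad \int_0^\beta\sqrt{F_t}\,d\theta\le2n.\tag{3.3}$$

*The inequalities (3.3) also hold for $t=N+1$.*

PROOF: Under any schedule, some state has probability at least $1/n$ at time $t$. By (3.1) with $s=0$, it can serve as $h_t$.

The first integral is the sum of $1-e^{d_t(j)-\beta}$ over the levels below $\beta$. This is at most $n-1$ if there are fewer than $n$ such levels. If there are $n$, then (3.1) gives $\sum_j e^{d_t(j)-\beta}\ge1$, and the same bound follows.

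For the second integral, bound the square root of (3.2) by the sum of the square roots. The case $t=N+1$ is immediate. Q.E.D.

### B. A Construction with Lost Measurements

Assume $\lambda>0$, and fix an optimal control law. Write

$$q_i=\lambda\nu+(1-\lambda)q_i',$$

where $\nu$ and $q_i'$ are distributions and $\nu$ does not depend on $i$. We use this decomposition to generate the controlled process.

Let $\eta_1,\dots,\eta_N$ be independent and uniform on $(0,1)$. Call time $t$ *lost* if $\eta_t>1-\lambda$, and *received* otherwise. Times $0$ and $N+1$ count as received. The outputs at lost times are drawn in advance, independently, from $\nu$. The other outputs are drawn from $q'_{x_t}$.

Condition on the lost times and their outputs. The variables $\xi_t=\eta_t/(1-\lambda)$ at the received times in $1,\dots,N$ are then independent and uniform. Let $\xi_{N+1}$ be one more independent uniform variable.

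Suppose $s<t$ are consecutive received times. Given the history up to $s$, all controls applied before $t$ are fixed. The conditional distribution of $x_t$ therefore satisfies (3.1). List the states in order of increasing level, and generate $x_t$ by applying the inverse of its conditional distribution function to $\xi_t$. The states at lost times need not be generated.

The following then holds simultaneously for all $\theta$: if $x_s$ is hard and $\xi_t>F_t(\theta)$, then $x_t$ is hard.

Introduce the events

$$C_\theta=\{\eta_t>(1-\lambda)\min(1,F_t(\theta))\ \text{ for } t=1,\dots,N\}.$$

On $C_\theta$ the state is hard at every received time up to $N$. Hence

$$C_\theta\cap\{\xi_{N+1}>e^{-\theta}\}\ \text{ implies failure}.\tag{3.4}$$

We have $\Pr C_\theta=e^{-A(\theta)}$, where

$$A(\theta)=\sum_{t=1}^N\psi_t(\theta),\qquad \psi_t=-\log\,[\,1-(1-\lambda)\min(1,F_t)\,].\tag{3.5}$$

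The function $-\log[1-(1-\lambda)z]$ is convex on $[0,1]$, with end values $0$ and $\Lambda$. Therefore

$$\psi_t\le\Lambda F_t.\tag{3.6}$$

### C. Results

From (3.4)–(3.6), every $0<\theta\le\beta$ satisfies

$$\alpha\le\Lambda\sum_{t=1}^NF_t(\theta)-\log(1-e^{-\theta}).$$

Integrate over $\theta$, using (3.3) and $\int_0^\infty-\log(1-e^{-\theta})\,d\theta=\pi^2/6$. This proves our first result.

**THEOREM 1.** *If $\lambda>0$, every plant of length $N$ with $0<V''<1$ satisfies*

$$\log\frac1V\cdot\log\frac1{1-V''}\le(n-1)N\Lambda+\frac{\pi^2}6.\tag{3.7}$$

The argument can be refined in two ways. The integral of $\psi_t$ can be estimated more closely, and the events $C_\theta$ can be used together. Put

$$K=\min\Big\{(n-1)\Lambda,\ \ (n-2)\Lambda\log2+(n-1)\frac{\pi^2}6\Big\}.\tag{3.8}$$

**LEMMA 2.** *If $\lambda>0$ and $\beta>\log n$, then $\int_0^{\beta-\log n}\psi_t\,d\theta\le K$ for $1\le t\le N$.*

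PROOF: The first bound in (3.8) follows from (3.3) and (3.6).

For the second, Lemma 1 shows that $\theta$ passes at most $n-1$ levels, counted with multiplicity. At each level $F_t$ jumps by one, and between levels $\log F_t$ decreases at unit rate.

Consider $\max(0,\log F_t)$. It is still zero after the first jump, and it gains at most $\log2$ at each later jump. It decreases at unit rate wherever $F_t>1$. The set where $F_t\ge1$ therefore has length at most $(n-2)\log2$. On this set $\psi_t=\Lambda$.

Elsewhere $\psi_t\le-\log(1-F_t)$. Each of the at most $n-1$ intervals following a jump thus contributes at most a further $\pi^2/6$. Q.E.D.

**THEOREM 2.** *Fix $Q$ with $0<\lambda<1$. Every sequence of plants with $N\to\infty$, $V\le\frac12$ and $V''\to1$ satisfies*

$$\log\frac NV\cdot\log\frac1{1-V''}\le(K+o(1))\,N.\tag{3.9}$$

PROOF: Fix $0<\varepsilon<1$. Put $\ell=\beta-\log n-2$, which tends to infinity, and $a=(1+\varepsilon)KN/\ell$. By Lemma 2 and Markov's inequality, the set

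$$I=\{\theta\in(2,\beta-\log n):A(\theta)\le a\}$$

has length $|I|\ge\varepsilon\ell/2$. Let

$$X=\int_I e^{A(\theta)}\,1_{C_\theta}\,d\theta.$$

Then $EX=|I|$. The independence of the $\eta_t$ gives

$$EX^2=\iint_{I\times I}e^{B(\theta,\theta')}\,d\theta\,d\theta',\qquad B(\theta,\theta')=\sum_t\min(\psi_t(\theta),\psi_t(\theta')).$$

On $I\times I$ we have $0\le B\le a$, so $e^B\le1+Be^a/a$ by convexity. By (3.6), each term of $B$ is at most $\Lambda\sqrt{F_t(\theta)F_t(\theta')}$. Hence $\iint B\le4n^2\Lambda N$ by (3.3). The Cauchy–Schwarz inequality now gives

$$\frac1{\Pr\{X>0\}}\le\frac{EX^2}{(EX)^2}\le1+\frac{c\,e^a}{\ell},\qquad c=\frac{16n^2\Lambda}{K\varepsilon^2}.$$

By (3.4), $V\ge(1-e^{-2})\Pr\{X>0\}$. Since $V\le\frac12$, it follows that

$$\frac1{3V}\le\frac{1-e^{-2}}V-1\le\frac{c\,e^a}\ell.$$

Thus $\log(\ell/V)\le a+\log3c$. Since $\ell\to\infty$, $\ell/\beta\to1$ and $\varepsilon$ is arbitrary,

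$$\beta\log(\beta/V)\le(K+o(1))N.$$

In particular $\beta=o(N)$, and so $\beta\log(N/\beta)=o(N)$. Adding the last two estimates gives (3.9). Q.E.D.

### D. Classification of the Observation Matrices

We now solve P.2. The condition $\lambda>0$ is not the true dividing line. The state $h_t$ is nearly hopeless, so it does not matter much whether the sensor can recognize it.

**THEOREM 3.** *Let the rows of $Q$ be not all equal. As $N\to\infty$, with constants depending on $Q$:*

*(a) If $n=2$, then $\gamma_N=\Theta((\log N)/N)$.*

*(b) If $n\ge3$ and every $n-1$ rows are positive in some common column, then $\log(1/\gamma_N)=\Theta(\sqrt N)$.*

*(c) If some $n-1$ rows have no such column, then $\log(1/\gamma_N)=\Theta(N)$.*

PROOF: The upper bounds on $\gamma_N$ in (a), (b) and (c) are given by Examples 1, 2 and 3 of Section VI, respectively. Here we prove the lower bounds.

(a) Put $\delta=1-V''$ and assume $\delta<\frac12$. Let $h_0$ be the starting state and $h_{N+1}$ be failure. Say that there is a *visit* at time $r$ if $x_r=h_r$.

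Condition on a history that ends with a visit at time $s\le N$. At each later time $r\le N$ there is only one state other than $h_r$. Draw in advance the output to be used in that state. As long as no further visit occurs, the controls then agree with a fixed schedule. By Lemma 1, this schedule succeeds with probability at most $2\delta$.

Another visit therefore follows with probability at least $1-2\delta$. Backward induction on $s$ gives

$$V\ge(1-2\delta)^{N+1}.$$

If $\delta\le(\log N)/(4N)$, then $V\ge N^{-1/2-o(1)}$. Thus $\gamma_N\ge(\log N)/(4N)$ for large $N$.

(b) Put

$$\lambda_*=\min_h\sum_j\min_{i\ne h}q_{ij}>0,\qquad\Lambda_*=\log(1/\lambda_*).$$

At time $t$, all rows other than row $h_t$ dominate $\lambda_*\nu_t$ for some distribution $\nu_t$. Declare times lost independently with probability $\lambda_*$, and draw an output from $\nu_t$ in advance for each lost time. This output is used if $x_t\ne h_t$. At a received time such a state uses the remaining part of its row, as in Section III, B. If $x_t=h_t$, the output is always drawn from row $h_t$.

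Assume $\beta>\log(4nN)$, and let $\log4\le\theta\le\beta-\log(nN)$. Condition on the lost times and the outputs drawn in advance. Let $s<t$ be consecutive received times with $x_s$ hard, and let $j$ be easy at time $t$.

Split the event $x_t=j$ according to the last time $r$ strictly between $s$ and $t$ at which $x_r=h_r$. After that time, or after $s$ if there is none, the controls agree with a schedule determined by the history so far. By (3.1), the case of no such time contributes at most $e^{d_t(j)-\theta}$. Each of the at most $N$ values of $r$ contributes at most

$$ne^{d_t(j)-\beta}\le e^{d_t(j)-\theta}/N.$$

So $x_t$ is easy with conditional probability at most $2F_t(\theta)$. Multiplying over the received times and averaging over the lost set gives

$$V\ge(1-2e^{-\theta})\prod_{t=1}^N[\,1-(1-\lambda_*)\min(1,2F_t(\theta))\,].$$

Hence $\alpha\le\log2+2\Lambda_*\sum_tF_t(\theta)$. Integration yields

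$$(\alpha-\log2)(\beta-\log(4nN))\le2nN\Lambda_*.$$

Whether or not $\beta>\log(4nN)$, we conclude that

$$\min(\alpha,\beta)\le\sqrt{2nN\Lambda_*}+\log(4nN).$$

It remains to note that $V+1-V''\ge e^{-\min(\alpha,\beta)}$.

(c) By (2.3), $V+1-V''\ge V+m^{-N}(1-V)\ge m^{-N}$. Q.E.D.

## IV. DISCUSSION OF THE RESULTS

The usual way to limit the benefit of a sensor is through mutual information. Let $C$ be the Shannon capacity of $Q$. Replace the outputs by independent draws from the capacity-achieving output distribution. The modified process succeeds with probability at most $e^{-\beta}$, and the divergence of the true process from it is at most $NC$. Fano's argument gives

$$(1-V)\,\beta\le NC+\log2.\tag{4.1}$$

This allows $\beta$ to grow linearly in $N$, however small $V$ is.

For fixed $Q$ with $0<\lambda<1$, the bound (4.1) is never of the right order when feedback is reliable. Theorem 2 shows that $V\le\frac12$ already forces

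$$\beta\le(K+o(1))\,\frac N{\log N}.$$

Theorem 1 shows that an exponentially small $V$ forces $\beta$ to be bounded. If feedback fails with probability at most $e^{-cN}$, then some schedule succeeds with a probability bounded below in terms of $c$, $n$ and $\lambda$ alone. To make both exponents proportional to $N$ at a fixed $\lambda$, the plant needs a number of states at least proportional to $N$.

The proof gives a reason. The controller must carry the state across every threshold between $\beta$ and $0$. A crossing is likely only at times when some level lies just below the threshold. There are $nN$ levels in all, so some threshold offers only about $nN/\beta$ such times. The sensor may lose all of them.

No mixing assumption or lower bound on the transition probabilities was used. By the Remark in Section II, parts (b) and (c) of Theorem 3 also hold for normalized additive costs.

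## V. BOUNDS FOR WEAK SENSORS

Theorem 1 treats every measurement that is not lost as if it were exact. This is wasteful when the rows of $Q$ are close together. A better measure is

$$R=\min_\nu\max_i D(\nu\,\|\,q_i),\qquad D(\nu\,\|\,q)=\sum_j\nu_j\log\frac{\nu_j}{q_j}.\tag{5.1}$$

With the two arguments of $D$ interchanged, this formula would give the capacity. The number $R$ is finite exactly when $\lambda>0$, and $R\le\Lambda$. For a binary reading that is correct with probability $\frac12+\varepsilon$, we have $\Lambda\sim2\varepsilon$ but $R\sim2\varepsilon^2$ as $\varepsilon\to0$.

Assume $0<R<\infty$. Let $\nu$ attain (5.1), and fix an optimal control law and a threshold $\theta$.

**LEMMA 3.** *Let $0\le s<t\le N+1$. Condition on a history of states and outputs up to time $s$ in which $x_s$ is hard.*

*(i) If $F_t\le\frac12$, then $-\log\Pr\{x_t\text{ is hard}\}\le2(t-s-1)R+\log4$.*

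*(ii) If $(t-s-1)R\le\frac19$, then $\Pr\{x_t\text{ is easy}\}\le b$, where*

$$b=3\Big(\sqrt{F_t}+R\sum_{s<r<t}\sqrt{F_r}\Big).\tag{5.2}$$

PROOF: Let $\widetilde{\Pr}$ denote the law obtained when the outputs after $s$ are independent draws from $\nu$. Given these outputs the controls are fixed, so $\widetilde{\Pr}\{x_r\text{ is easy}\}\le F_r$ for $r>s$.

(i) By the chain rule, the divergence of $\widetilde{\Pr}$ from $\Pr$, on the variables up to and including $x_t$, is at most $(t-s-1)R$. Let $\tilde p\ge\frac12$ and $p$ be the two probabilities that $x_t$ is hard. The data processing inequality gives $\tilde p\log(1/p)-\log2\le(t-s-1)R$, which proves (i).

(ii) We truncate the likelihood ratios. Put $\bar q_{ij}=\min(q_{ij},4\nu_j)$. We use the standard inequality

$$\sum_j(\sqrt{q_{ij}}-\sqrt{\nu_j})^2\le D(\nu\,\|\,q_i)\le R.$$

For nonnegative numbers $q$ and $v$, expanding $(\sqrt q-4\sqrt v)^2\ge0$ gives $q-4v\le\frac43(\sqrt q-\sqrt v)^2$. Also, $z=\min(q/v,4)$ satisfies $(z-1)^2\le9(\sqrt{q/v}-1)^2$. Together with $\sum_j\bar q_{ij}\le1$, these give

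$$1-\sum_j\bar q_{ij}\le\tfrac43R,\qquad\sum_{j:\ \nu_j>0}\bar q_{ij}^{\,2}/\nu_j\le1+9R.\tag{5.3}$$

When $x_r=i$ and $y_r=j$, *mark* time $r$ with probability $1-\bar q_{ij}/q_{ij}$. Marks do not affect the process. Given the past and $x_r$, a mark has probability at most $\frac43R$.

Let $s<r\le t$. On the event that there is no mark strictly between $s$ and $r$, the law of the path up to $x_r$ has a density $Z$ with respect to $\widetilde{\Pr}$. This density is a product of $r-s-1$ factors $\bar q_{ij}/\nu_j$. By (5.3), $\widetilde EZ^2\le(1+9R)^{r-s-1}\le e$. The Cauchy–Schwarz inequality gives

$$\Pr\{\text{no mark strictly between }s\text{ and }r,\ x_r\text{ is easy}\}\le\sqrt{eF_r}.$$

The same bound holds from a hard state at any later starting time.

Let $p^*$ be the largest conditional probability that $x_t$ is easy, over all histories that end in a hard state at a time in $[s,t)$. From any such history there are three possibilities: no mark occurs before $t$, the first mark is at an easy state, or the first mark is at a hard state. The last has probability at most $\frac43\cdot\frac19$. Therefore

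$$p^*\le\sqrt{eF_t}+\tfrac43R\sum_{s<r<t}\sqrt{eF_r}+\tfrac4{27}\,p^*.$$

Since $\frac{27}{23}\cdot\frac43\sqrt e<3$, this gives (ii). Q.E.D.

Put $L=1+\lfloor1/(9R)\rfloor$. Divide $[0,N+1]$ into $M\le1+N/L$ consecutive windows of length at most $L$. Part (ii) applies to each window. Let $b_k(\theta)$ be the number (5.2) for the $k$th window.

Let $\log2\le\theta\le\beta$. Call a window *good* if $b_k\le\frac12$, and *bad* otherwise. We have $F_t\le\frac12$ at the right end of a good window, and also at $t=N+1$. Join each maximal run of bad windows to the good window that follows it, if there is one. We estimate the probability that the state is hard at the end of every resulting interval.

Since $LR\le R+\frac19$, part (i) shows that an interval containing $j\ge1$ bad windows contributes at most

$$2(j+1)LR+\log4\le j(4R+2)$$

to minus the logarithm of this probability. Each remaining good window contributes at most $-\log(1-b_k)\le2b_k$. Every bad window has $2b_k>1$, so

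$$\alpha\le4(1+2R)\sum_{k=1}^Mb_k(\theta).$$

By (3.3), $\int_0^\beta b_k\,d\theta\le20n/3$. Since $1/L\le\min(1,9R)$, we also have $(1+2R)M\le1+13NR$. Integrating over $\log2\le\theta\le\beta$ proves the following theorem, which is trivial when $\beta\le\log2$.

**THEOREM 4.** *If $0<R<\infty$, every plant of length $N$ with $0<V''<1$ satisfies*

$$\log\frac1V\cdot\log\frac1{2(1-V'')}\le27\,n\,(1+13NR).\tag{5.4}$$

## VI. EXAMPLES

All the examples have finite control sets.

**Example 1.** Let $n=2$, with distinct rows. State 1 has cost zero and state 2 has cost one. The control either leaves the state unchanged or *resets* it. After a reset, and also initially, the state is 1 with probability $p$, independently of the past. Every schedule succeeds with probability $p$, so $1-V''=p$.

Choose an output $j$ with $q_{1j}>q_{2j}$, and put $\varphi(y)=1_{\{y=j\}}-\frac12(q_{1j}+q_{2j})$. Its mean is positive in state 1 and negative in state 2. The controller adds up $\varphi(y_t)$ since the last reset, and resets when the sum is at most zero.

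The resulting trials have independent, identically distributed lengths $T$. In state 2 a trial ends almost surely. In state 1 it never ends with some probability $c_0>0$. By Hoeffding's inequality, $T^*=T1_{\{T<\infty\}}$ has an exponential tail in both states. Thus $Ee^{aT^*}\le c_1$ for some $a>0$ and $c_1>1$ that do not depend on $p$.

The controller succeeds if one of the first $J$ trials is infinite and the finite ones among them have total length at most $N$. Hence

$$V\le(1-c_0p)^J+c_1^Je^{-aN}.$$

Take $J=\lfloor aN/(2\log c_1)\rfloor$, and let $p$ be a sufficiently large multiple of $(\log N)/N$. Then $V=O(1/N)$, and so $\gamma_N=O((\log N)/N)$.

**Example 2.** Let $n\ge2k+1$. Choose $k$ disjoint pairs of states, and one further state, which is absorbing and has cost one. All other costs are zero. If the $l$th pair is $\{i,i'\}$, let

$$\Gamma_l=\sup_{0<s<1}\Big(-\log\sum_jq_{ij}^{\,s}\,q_{i'j}^{\,1-s}\Big)$$

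be its Chernoff information. Assume that $\Gamma=\sum_l\Gamma_l$ is positive and finite.

Divide time into $M=\lfloor N/L\rfloor$ blocks of length $L$. The state stays fixed during any leftover steps. The process starts in the first pair. At the beginning of each block, a member of the current pair is chosen by a fair coin and held for the block.

At the end of the block, the control names one member of each pair. If the guess for the current pair is wrong, the process moves to the next pair. After the $k$th error it is absorbed.

Under any schedule, the guesses are wrong independently with probability $\frac12$. With measurements, apply the maximum likelihood test for each pair to the outputs of the block. In pair $l$ the test errs with probability at most $e^{-L\Gamma_l}$, because $\min(v,w)\le v^sw^{1-s}$. Summing over the blocks in which the errors occur, we obtain

$$V\le\binom Mk e^{-L\Gamma},\qquad1-V''=2^{-M}\sum_{r<k}\binom Mr.$$

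With $L=\lceil\sqrt{N(\log2)/\Gamma}\,\rceil$ this gives

$$\log(1/\gamma_N)\ge(1-o(1))\sqrt{N\Gamma\log2}.\tag{6.1}$$

In case (b) of Theorem 3, take $k=1$ and any two distinct rows. They have a common positive column, so $0<\Gamma<\infty$.

**Example 3.** Suppose that $n-1$ rows have no common positive column. This requires $n\ge3$. Call the corresponding states *live* and give them cost zero. The remaining state is absorbing and has cost one.

Initially the state is uniform on the live states. At each step the control names a live state. If it names the present state, the process is absorbed. Otherwise a new live state is drawn uniformly.

Every output rules out some live state, so $V=0$. On the other hand,

$$1-V''=\Big(1-\frac1{n-1}\Big)^N.$$

This completes the proof of Theorem 3.

**Example 4.** Let $n\ge3$. Consider the *erasure sensor*, which reports the state with probability $1-\lambda$ and a blank with probability $\lambda\in(0,1)$. This $\lambda$ agrees with (2.4).

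Label the states $0,1,\dots,k$, where $k=n-1$, and think of them as the condition of a machine. State 0 is absorbing and has cost one. The other states have cost zero. Initially the state is $k-1$ or $k$ with equal probabilities.

At each step the controller may do nothing, or order *repair $j$* for some $1\le j<k$. If the state is $j$, it moves to $\min(k,j+G)$, where $\Pr\{G=i\}=2^{-i}$ for $i\ge1$. If the state is not $j$, it moves to 0.

There are $M=\lfloor N/L\rfloor$ blocks of length $L$. In the last step of each block, the control is followed by *wear*. Wear lowers a state $1\le j<k$ by one, and sends $k$ to $k-1$ or $k$ with equal probabilities.

Consider first a schedule, and let $w$ be the distribution of the state. Put $\mu_j=2^{-j}$ for $1\le j<k$ and $\mu_k=2^{-(k-1)}$, so that $\sum_j\mu_j=1$. Let

$$\rho=\max_{j\ge1}w_j/\mu_j.$$

Repair $j$ sends $j$ to each $i>j$ with probability $\mu_i/\mu_j$ and sends every other state to 0. It therefore does not increase $\rho$. Wear multiplies $\rho$ by at most $\frac12$. Initially $\rho=2^{k-2}$, and the success probability is at most the final value of $\rho$. Thus

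$$\beta\ge(M-n)\log2.\tag{6.2}$$

Now let the controller order repair $j$ whenever a state $1\le j<k$ is reported, and do nothing otherwise. Suppose it fails. Consider the blocks after the last wear that acted on state $k$, or all blocks if there was no such wear, up to the time of failure.

These blocks begin in state $k-1$, and the state never returns to $k$ during them. Each report raises the state by at least one, and each wear lowers it by one. So, for some $r\ge0$, there are $k-1+r$ consecutive blocks with at most $r$ reports. Hence

$$V\le M\sum_{r\ge0}\binom{(k-1+r)L}{r}\lambda^{(k-1+r)L-r}\le M\lambda^{(k-1)L}\sum_{r\ge0}\big(ekL\lambda^{L-1}\big)^r.$$

For large $L$ this gives

$$V\le2M\lambda^{(n-2)L}.\tag{6.3}$$

Choose any $L$ with $L\ge(\log N)/((n-2)\Lambda)$ and $L=o(N)$. Then $V\to0$ and $V''\to1$, and (6.2) and (6.3) give

$$\log\frac NV\cdot\log\frac1{1-V''}\ge\big((n-2)\Lambda\log2-o(1)\big)N.\tag{6.4}$$

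As $L$ varies, these plants follow the hyperbola (3.9), with $(n-2)\Lambda\log2$ in place of $K$.

We can now compare the constants in the upper and lower bounds.

**THEOREM 5.** *Let $n\ge3$.*

*(i) For the erasure sensor with $0<\lambda<1$,*

$$(n-2)\Lambda\log2\le\liminf_{N\to\infty}\frac{(\log\gamma_N)^2}N\le\limsup_{N\to\infty}\frac{(\log\gamma_N)^2}N\le K.$$

*The ratio of the two bounds is less than 3, and it tends to one as $\lambda\to0$, uniformly in $n$.*

*(ii) Suppose that $\lambda>0$ and that $Q$ has two distinct rows, occurring $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ times. Then, for all sufficiently large $N$,*

$$0.4\sqrt{nNR}\le\log(1/\gamma_N)\le19\sqrt{nNR}.$$

PROOF: (i) For the lower bound, take $L\sim\sqrt{N(\log2)/((n-2)\Lambda)}$ in (6.2) and (6.3). For the upper bound, apply Theorem 2 to plants with $V+1-V''\le2\gamma_N$. For these plants, both $\alpha$ and $\beta$ are at least $\log(1/(2\gamma_N))$. Since $(n-1)/(n-2)\le2$, the ratio of the bounds is at most

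$$\min\{2/\log2,\ \ 1+\pi^2/(3\Lambda\log2)\}.$$

(ii) The upper bound follows in the same way from Theorem 4, since $27\cdot13<19^2$.

For the lower bound, call the two rows $q$ and $q'$. Apply the minimax theorem to (5.1), with $\nu$ restricted to their common support. This gives

$$R=\sup_{0<s<1}\min_\nu\,[\,sD(\nu\,\|\,q)+(1-s)D(\nu\,\|\,q')\,].$$

The inner minimum is $-\log\sum_jq_j^{\,s}(q_j')^{1-s}$, so $R$ is the Chernoff information of the two rows. In Example 2, take $k=\lfloor(n-1)/2\rfloor\ge n/4$ pairs, each containing one row of each kind. Then $\Gamma\ge nR/4$, and (6.1) gives the result because $\sqrt{(\log2)/4}>0.4$. Q.E.D.

## VII. NOTES

The model, the inequality $V\le V''$ and the interpretation of $V''-V$ are from Åström [1, Sections II and V]. Touchette and Lloyd [2] bounded the additional entropy reduction due to feedback by a mutual information. The closest earlier work on costs that I know is by Majumdar, Mei and Pacelli [3]. They bound closed-loop reward in terms of open-loop reward and sensor information by applying generalized Fano inequalities recursively. Inequality (4.1) is an elementary bound of that family. I have not found the product inequalities or the classification in the literature.

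Several ideas in the proofs are borrowed. Splitting a common part off the rows of $Q$ is Doeblin's device. Averaging over level sets to find a cheap cut is the idea behind the theorem of Moore and Shannon [4] that the length times the width of a relay network is at most its number of contacts. Boppana [5] proved related limits on the amplification of probabilities by read-once formulas. The change of measure in Lemma 3(i) is the usual sphere-packing argument, and the test in Example 2 is Chernoff's [6].

The number $R$ is the zero-rate limit of the sphere-packing exponent of Shannon, Gallager and Berlekamp [7]. Girardi et al. [8] study it under the name umlaut information. Example 3 rests on the exclusion principle familiar from zero-error list decoding [9].

A plant can be viewed as a finite-memory test of whether its controller has a sensor. Tests with finite memory on independent samples go back to Cover [10] and to Hellman and Cover [11]; see the survey [12]. Finite automata that interrogate a more powerful partner were studied by Dwork and Stockmeyer [13]. In the present problem the test must reject every schedule, while the controller it accepts observes the test's own state through $Q$.

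Two questions remain open. Theorem 5(i) does not determine the exact constant for a fixed $\lambda$. Also, Examples 2 and 4 use transition matrices that depend on time, as [1] permits. The inequalities hold for time-invariant plants, but I have not shown that such plants can attain the square-root rate.
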